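\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vz}{\boldsymbol{z}}

\title{A Short Proof of the Song--Zhang--Hickernell Theorem on Reproducing
Kernel Banach Spaces with the $\ell^1$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Zhang and Hickernell proved that an admissible kernel generates a
reproducing kernel Banach space with the $\ell^1$ norm in which the linear
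representer theorem holds, together with a converse. We prove both directions
in about a page. The converse is read off from a single learning problem whose
optimal value is zero. Minimal norm interpolation, limits in the regularization
parameter and block matrix inversion are no longer needed. The original proof
of the converse presupposes a bounded kernel with nonsingular kernel matrices.
We show in addition that a bounded and nowhere vanishing diagonal is enough,
and that neither of these two requirements can be dropped.
\end{abstract}

\section{Introduction}

An $\ell^1$ penalty on the coefficients of a kernel expansion favors sparse
predictors, as it does for linear regression \cite{Tib}. One would like the
resulting finite dimensional problem to solve a problem in a function space
that does not depend on the data. For Hilbert space penalties this is the
content of the representer theorem \cite{KW,SHS}. For the $\ell^1$ penalty,
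Song, Zhang and Hickernell \cite{SZH} constructed a suitable reproducing kernel
Banach space (RKBS) and identified the kernels for which the representer
theorem holds in it. This note gives a simpler proof of their main theorem.

Let $X$ be a nonempty set and let $K:X\times X\to\bC$ be a function, with no
symmetry assumed. We write $\ell^1(X)$ and $\ell^\infty(X)$ for the Banach
spaces of absolutely summable and of bounded functions on $X$, with norms
$\|\cdot\|_1$ and $\|\cdot\|_\infty$. The symbol $\bx=(x_1,\ldots,x_n)$ always
denotes $n\ge1$ distinct points of $X$. We use the matrix and column vectors
$$
K[\bx]:=[K(x_k,x_j)]_{j,k=1}^n,\qquad
K_\bx(t):=(K(t,x_j))_{j=1}^n,\qquad f(\bx):=(f(x_j))_{j=1}^n,
$$
where $j$ is the row index. Thus $f=\sum_kb_kK(x_k,\cdot)$ has
$f(\bx)=K[\bx]\vb$.

\begin{defn}[\cite{SZH}]
The kernel $K$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] every matrix $K[\bx]$ is nonsingular;
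\item[(A2)] $K$ is bounded;
\item[(A3)] for distinct $x_1,x_2,\ldots\in X$ and nonzero
$\vc\in\ell^1(\bN)$, the function $\sum_{j=1}^\infty c_jK(x_j,\cdot)$ is not
identically zero;
\item[(A4)] $\|K[\bx]^{-1}K_\bx(t)\|_1\le1$ for every $\bx$ and every
$t\in X\setminus\bx$.
\end{enumerate}
\end{defn}

The first of the two spaces attached to $K$ is
\begin{equation}\label{space}
\cB:=\{\Phi\vc:\vc\in\ell^1(X)\},\qquad
\Phi\vc:=\sum_{t\in X}c_tK(t,\cdot),\qquad \|\Phi\vc\|_\cB:=\|\vc\|_1.
\end{equation}
The second, $\cB^\sharp$, is the completion of
$\operatorname{span}\{K(\cdot,x):x\in X\}$ in the supremum norm. A
\emph{regularized learning scheme} is the minimization over $f\in\cB$ of
\begin{equation}\label{scheme}
J(f):=V(f(\bx))+\mu\phi(\|f\|_\cB).
\end{equation}
Here $\mu>0$, the functions $V:\bC^n\to[0,\infty)$ and
$\phi:[0,\infty)\to[0,\infty)$ are continuous, and $\phi$ is nondecreasing with
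$\phi(r)\to\infty$ as $r\to\infty$. Repeated sampling points give nothing new,
since repetitions can be absorbed into $V$. The properties of interest are the
following.
\begin{enumerate}
\item[(P1)] The two norms are well-defined and finite, and they make $\cB$ and
$\cB^\sharp$ Banach spaces of functions on $X$ with continuous point
evaluations.
\item[(P2)] The rule $\langle K(s,\cdot),K(\cdot,t)\rangle_K:=K(s,t)$ extends
to a bilinear form on $\cB\times\cB^\sharp$ such that, for all $f\in\cB$,
$g\in\cB^\sharp$ and $x\in X$, we have
$|\langle f,g\rangle_K|\le\|f\|_\cB\|g\|_{\cB^\sharp}$ and
$$
\langle f,K(\cdot,x)\rangle_K=f(x),\qquad \langle K(x,\cdot),g\rangle_K=g(x).
$$
\item[(P3)] The \emph{linear representer theorem} holds: every scheme
\eqref{scheme} has a minimizer in
$\operatorname{span}\{K(x_j,\cdot):1\le j\le n\}$.
\end{enumerate}

\begin{thm}\label{main}
An admissible kernel has the properties (P1)--(P3). Conversely, (P1)--(P3)
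imply (A3), and they imply the inequality in (A4) whenever $K[\bx]$ is
nonsingular. In particular, a kernel satisfying (A1) and (A2) has these
properties if and only if it is admissible.
\end{thm}

This is \cite[Theorem 1.2]{SZH}, with two conventions made explicit. The
monotonicity of $\phi$ is not mentioned in that statement, nor is the
assumption of (A1) and (A2) in the converse. Both are in force in
\cite[Section 4]{SZH}, where the representer theorem and its converse are
proved. Section \ref{examples} shows that the statement is false if either
convention is simply omitted. The next result, which is not needed for Theorem
\ref{main}, determines exactly when the converse holds for an arbitrary $K$.

\begin{thm}\label{sharp}
A function $K:X\times X\to\bC$ is admissible if and only if it has the
properties (P1)--(P3) and its diagonal $x\mapsto K(x,x)$ is bounded and nowhere
zero.
\end{thm}

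Let us compare our argument with the earlier ones. In \cite{SZH} the spaces
come from a general completion procedure. Property (P3) is shown to be
equivalent to its analogue for minimal norm interpolation, by letting $\mu\to0$
as in \cite{MP,AMP}. The interpolation problem is then handled by block matrix
inversion, induction on the number of centers, and approximation. The
vector-valued extensions \cite{CZZ,LSZ} follow the same route to the
representer theorem. Song and Zhang \cite{SZ}, working with measures, define
the space and the pairing directly and replace the induction by a duality
argument. They take from \cite{SZH} the equivalence with interpolation, a
formula for the supremum norm, and the necessity of (A4). Direct constructions
are also given by Lin, Zhang and Zhang \cite{LZZ} and by Wang, Song and Zhang
\cite{WSZ}. The latter paper obtains the analogue of (A4) for $\ell^p$
coefficients with $0<p<1$. It too proves the equivalence with interpolation,
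using (A1), a sequence of penalized problems and a convergent subsequence.

Our simplification is to dispense with that equivalence altogether. We test
(P3) on one scheme, whose penalty vanishes exactly on the unit ball and whose
data are the values of $K(t,\cdot)$. Its optimal value is zero, and the
statement that a minimizer attains zero is already (A4). The data are those
used in \cite[Lemma 4.7]{SZH}. The penalty is a continuous substitute for the
norm constraint of Ivanov regularization (see, e.g., \cite{DS}). For the other
direction we sum (A4) against the coefficients of $f$. This is the standard
column-sum bound for operators on $\ell^1$, which occurs for finite sums in the
proof of \cite[Theorem 6.2]{SZH} and in dual form in \cite[Theorem 2.4]{SZ}. We
claim no novelty for this bound, for the construction of the spaces, or for the
existence of a finite dimensional minimizer. No result of the cited papers is
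used in the proofs.

Sections \ref{construction} and \ref{representer} contain the whole proof of
Theorem \ref{main}. Theorem \ref{sharp} is proved in Section \ref{necessity},
and Section \ref{examples} gives three counterexamples.

\section{Construction of the RKBS}\label{construction}

As in \cite{SZ,LZZ,WSZ}, the reproducing properties come from the natural
pairing of coefficients with bounded functions.

\begin{prop}\label{spaces}
Property (P1) holds if and only if each function $K(\cdot,x)$ is bounded and
$\Phi$ is injective on $\ell^1(X)$. In that case (P2) holds as well.
\end{prop}
\begin{proof}
Under (P1), each $K(\cdot,x)$ has finite supremum norm, and $\Phi\vc=0$ gives
$\|\vc\|_1=\|0\|_\cB=0$.

Conversely, assume the two conditions. The series in \eqref{space} converges
absolutely at each $x$, and
$|(\Phi\vc)(x)|\le\|K(\cdot,x)\|_\infty\|\vc\|_1$. Hence $\cB$ is an isometric
copy of $\ell^1(X)$ with continuous point evaluations. The completion
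$\cB^\sharp$ is the closure of the span of the functions $K(\cdot,x)$ in
$\ell^\infty(X)$, where $|g(x)|\le\|g\|_\infty$. This gives (P1). The form
$$
\langle\Phi\vc,g\rangle_K:=\sum_{t\in X}c_tg(t)
$$
is bilinear and has modulus at most $\|\vc\|_1\|g\|_\infty$. Taking
$g=K(\cdot,x)$ gives $(\Phi\vc)(x)$, and taking for $\vc$ the indicator of
$\{x\}$ gives $g(x)$. In particular
$\langle K(s,\cdot),K(\cdot,t)\rangle_K=K(s,t)$, so (P2) holds.
\end{proof}

\section{The Linear Representer Theorem}\label{representer}

We work with a form of (A4) that involves no inverse.
\begin{enumerate}
\item[(R)] For every $\bx$ and every $t\in X$ there is $\vu\in\bC^n$ with
$K[\bx]\vu=K_\bx(t)$ and $\|\vu\|_1\le1$.
\end{enumerate}
For $t=x_k$ the $k$-th unit vector will do. Therefore (R) and (A4) are the same
condition when (A1) holds.

\begin{prop}\label{key}
Assume (P1). Then (P3) is equivalent to (R).
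\end{prop}
\begin{proof}
For $\vb\in\bC^n$ put $f_{\vb}:=\sum_{j=1}^nb_jK(x_j,\cdot)$, so that
$f_{\vb}(\bx)=K[\bx]\vb$ and $\|f_{\vb}\|_\cB=\|\vb\|_1$.

Suppose that (P3) holds. Given $\bx$ and $t$, apply it to
\begin{equation}\label{test}
J(f):=\|f(\bx)-K_\bx(t)\|_1+\max\{\|f\|_\cB-1,\,0\},
\end{equation}
which has the form \eqref{scheme}, and let $f_{\vu}$ be a minimizer. Since
$J\ge0$ and $J(K(t,\cdot))=0$, both terms of $J(f_{\vu})$ vanish. This is (R).

Suppose that (R) holds, and fix a scheme \eqref{scheme}. For $t\in X$ let
$\vu(t)$ be a vector supplied by (R). Given $f=\Phi\vc\in\cB$, the series
$\vb:=\sum_tc_t\vu(t)$ converges absolutely in $\bC^n$, and
$$
f_{\vb}(\bx)=\sum_{t\in X}c_tK_\bx(t)=f(\bx),\qquad
\|f_{\vb}\|_\cB\le\sum_{t\in X}|c_t|\,\|\vu(t)\|_1\le\|f\|_\cB.
$$
As $\phi$ is nondecreasing, $J(f_{\vb})\le J(f)$. It is therefore enough to
minimize $J(f_{\vb})=V(K[\bx]\vb)+\mu\phi(\|\vb\|_1)$ over $\vb\in\bC^n$. This
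function is continuous and tends to infinity with $\|\vb\|_1$, so it attains
its minimum.
\end{proof}

The main theorem follows by combining the two propositions.

\begin{proof}[Proof of Theorem \ref{main}]
Let $K$ be admissible. A nonzero $\vc\in\ell^1(X)$ has $\Phi\vc\ne0$, by (A1)
if its support is finite and by (A3) if its support is countably infinite. In
view of (A2), Proposition \ref{spaces} gives (P1) and (P2). Conditions (A1) and
(A4) give (R), hence (P3) by Proposition \ref{key}.

Conversely, assume (P1)--(P3). By Proposition \ref{spaces}, $\Phi$ is
injective, which implies (A3). By Proposition \ref{key}, (R) holds. If $K[\bx]$
is nonsingular, the vector in (R) is $K[\bx]^{-1}K_\bx(t)$, and the inequality
in (A4) follows.
\end{proof}

We remark that, under (A1), a single scheme with the usual penalty $\phi(r)=r$
also yields (A4). Put $\vu:=K[\bx]^{-1}K_\bx(t)$,
$V(\vz):=\|K[\bx]^{-1}\vz-\vu\|_1$ and $\mu:=1$. If $f_{\vb}$ is a minimizer,
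then
$$
\|\vu\|_1\le\|\vb-\vu\|_1+\|\vb\|_1=J(f_{\vb})\le J(K(t,\cdot))=1.
$$

\section{Necessity of the Conditions (A1) and (A2)}\label{necessity}

Proposition \ref{key} uses neither (A1) nor (A2), so we may ask how much of
these conditions it recovers. It turns out that (A1) can fail only through a
zero on the diagonal.

\begin{prop}\label{nonsingular}
If (P1) and (R) hold and $K(x,x)\ne0$ for all $x\in X$, then (A1) holds.
\end{prop}
\begin{proof}
Otherwise choose a singular $K[\bx]$ of least order $n$. Then $n\ge2$, and
$K[\bx]$ has rank $n-1$ because its principal submatrices of order $n-1$ are
nonsingular. Choose nonzero $\vb,\vc\in\bC^n$ with $\vb^TK[\bx]=0$ and
$K[\bx]\vc=0$.

By (R), every $K_\bx(t)$ lies in the range of $K[\bx]$. Hence
$\sum_jb_jK(t,x_j)=0$ for all $t\in X$, and so
\begin{equation}\label{relation}
\sum_{j=1}^nb_jh(x_j)=0\quad\text{for all }h\in\cB.
\end{equation}
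No function $K(\cdot,x_j)$ is identically zero, so at least two entries of
$\vb$ are nonzero. We relabel the points so that $b_1b_2\ne0$.

The function $f:=\sum_jc_jK(x_j,\cdot)$ vanishes on $\bx$. By (P1) it is not
the zero function, so $f(x_{n+1})\ne0$ for some $x_{n+1}\notin\bx$. Put
$\overline{\bx}:=(x_1,\ldots,x_{n+1})$. A null vector of $K[\overline{\bx}]$
with last entry zero has the form $(\lambda\vc,0)$ with $\lambda f(x_{n+1})=0$,
so it is zero. Consequently the nonzero null vectors of $K[\overline{\bx}]$
have nonzero last entry, and any two of them are proportional.

Now apply (R) to $t=x_1$ and the other $n$ points of $\overline{\bx}$. We get
$\vp\in\bC^{n+1}$ with
$$
p_1=1,\qquad \sum_{j\ne1}|p_j|\le1,
$$
such that $\sum_jp_jK(x_j,\cdot)$ vanishes at $x_2,\ldots,x_{n+1}$. By
\eqref{relation} it vanishes at $x_1$ too, that is, $K[\overline{\bx}]\vp=0$.
In the same way, $t=x_2$ gives a null vector $\vq$ with $q_2=1$ and
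$\sum_{j\ne2}|q_j|\le1$. Proportionality yields $p_2q_1=p_1q_2=1$. This is
impossible, since $|q_1|\le1$ and $|p_2|\le1-|p_{n+1}|<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
An admissible kernel has (P1)--(P3) by Theorem \ref{main}. Its diagonal is
nowhere zero by (A1) and bounded by (A2). Conversely, (P1) and (P3) give (R).
The case $n=1$ of (R) shows that $|K(t,x)|\le|K(x,x)|$ for all $t,x\in X$, so a
bounded diagonal gives (A2). Proposition \ref{nonsingular} gives (A1), and
Theorem \ref{main} gives (A3) and (A4).
\end{proof}

\section{Examples}\label{examples}

The first two examples show that (P1)--(P3) alone imply neither (A2) nor (A1).
In each of them we check that the functions $K(\cdot,x)$ are bounded, that
$\Phi$ is injective and that (R) holds. Propositions \ref{spaces} and \ref{key}
then give (P1)--(P3).

\begin{exa}
Let $X=\bN=\{1,2,\ldots\}$ and $K(s,t):=t\,\delta_{st}$, where $\delta_{st}$ is
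the Kronecker symbol. Each $K(\cdot,x)$ is bounded, and $\Phi$ is injective
because $(\Phi\vc)(t)=tc_t$. For $t\notin\bx$ we have $K_\bx(t)=0$, so (R)
holds. However, $K$ is unbounded.
\end{exa}

\begin{exa}
Let $X=\bN\cup\{\infty\}$. Put $K(s,t):=1$ if $t\le s$ and $t\ne\infty$, and
$K(s,t):=0$ otherwise. This kernel is bounded. If $\Phi\vc=0$, then
$c_t=(\Phi\vc)(t)-(\Phi\vc)(t+1)=0$ for $t\in\bN$, and then
$c_\infty=(\Phi\vc)(1)=0$. To check (R), fix $\bx$ and $t$. If all $x_j>t$,
then $K_\bx(t)=0$ and we take $\vu=0$. Otherwise $K_\bx(t)=K_\bx(x_k)$, where
$x_k$ is the largest sampling point not exceeding $t$, and we take the $k$-th
unit vector. However, $K(\infty,\infty)=0$, so (A1) fails.
\end{exa}

The last example shows that the monotonicity of $\phi$ cannot be omitted from
(P3).

\begin{exa}
The kernel $K(s,t):=\delta_{st}$ on $X=\bN$ is admissible. Take $n=1$, $x_1=1$,
$\mu=1$, $V(z)=|z|$ and $\phi(r)=|r-1|$. Then $J(K(2,\cdot))=0$, whereas
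$J(bK(1,\cdot))=|b|+\bigl||b|-1\bigr|\ge1$ for every $b\in\bC$.
\end{exa}

\begin{thebibliography}{99}

\bibitem{AMP}
A.~Argyriou, C.~A. Micchelli, and M.~Pontil.
When is there a representer theorem? Vector versus matrix regularizers.
{\em J. Mach. Learn. Res.}, 10:2507--2529, 2009.

\bibitem{CZZ}
L.~Chen, H.~Zhang, and J.~Zhang.
Vector-valued reproducing kernel Banach spaces with group lasso norms.
arXiv:1903.00819, 2019.

\bibitem{DS}
F.~Dinuzzo and B.~Sch\"olkopf.
The representer theorem for Hilbert spaces: a necessary and sufficient
condition. arXiv:1205.1928, 2012.

\bibitem{KW}
G.~Kimeldorf and G.~Wahba.
Some results on Tchebycheffian spline functions.
{\em J. Math. Anal. Appl.}, 33:82--95, 1971.

\bibitem{LSZ}
R.~Lin, G.~Song, and H.~Zhang.
Multi-task learning in vector-valued reproducing kernel Banach spaces with the
$\ell^1$ norm. arXiv:1901.01036, 2019.

\bibitem{LZZ}
R.~Lin, H.~Zhang, and J.~Zhang.
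On reproducing kernel Banach spaces: generic definitions and unified framework
of constructions. arXiv:1901.01002, 2019.

\bibitem{MP}
C.~A. Micchelli and A.~Pinkus.
Variational problems arising from balancing several error criteria.
{\em Rend. Mat. Appl. (7)}, 14:37--86, 1994.

\bibitem{SHS}
B.~Sch\"olkopf, R.~Herbrich, and A.~J. Smola.
A generalized representer theorem.
In {\em Computational Learning Theory}, Lecture Notes in Comput. Sci. 2111,
pages 416--426. Springer, Berlin, 2001.

\bibitem{SZ}
G.~Song and H.~Zhang.
Reproducing kernel Banach spaces with the $\ell^1$ norm II: error analysis for
regularized least square regression.
{\em Neural Comput.}, 23(10):2713--2729, 2011. arXiv:1101.4439.

\bibitem{SZH}
G.~Song, H.~Zhang, and F.~J. Hickernell.
Reproducing kernel Banach spaces with the $\ell^1$ norm.
{\em Appl. Comput. Harmon. Anal.}, 34(1):96--116, 2013.
Cited with the numbering of arXiv:1101.4388.

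\bibitem{Tib}
R.~Tibshirani.
Regression shrinkage and selection via the lasso.
{\em J. Roy. Statist. Soc. Ser. B}, 58(1):267--288, 1996.

\bibitem{WSZ}
T.~Wang, G.~Song, and H.~Zhang.
Reproducing kernel (quasi-)Banach spaces with the $\ell^p$ coefficient norms.
arXiv:2611.08032, 2026.

\end{thebibliography}

\end{document}
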